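# Relaxed ξ-monotone mixed equilibrium problems without semicontinuity of ξ: existence in finite dimensions and sharp counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard existence theorems for relaxed ξ-monotone mixed equilibrium problems require the error term ξ to be weakly upper semicontinuous. We determine when this requirement can be removed if ξ is positively homogeneous of degree $p\in(0,2]$. The bifunctions are upper hemicontinuous in the first variable and convex and lower semicontinuous in the second, on a bounded closed convex subset $C$ of a reflexive Banach space. For $1<p\le2$, all such problems on $C$ are solvable if and only if $C$ is finite-dimensional. Existence needs no measurability or local boundedness, while counterexamples occur even on every infinite-dimensional compact $C$. For $0<p\le1$, the condition is $\dim C\le1$.

We then impose relaxed monotonicity only along prescribed directions, on a convex body in $\mathbb R^n$, $n\ge2$. For Borel bifunctions, existence holds exactly when the directions are dense. For hemicontinuous operators defined on all of $\mathbb R^n$, any $2n-2$ directions in general position suffice, and no set of $2n-3$ directions does.

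**Keywords:** mixed equilibrium problems; relaxed monotonicity; hemicontinuity; automatic continuity; Baire category

## 1 Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$, and let $C\subset E$ be nonempty, bounded, closed and convex. By $\dim C$ we mean the dimension of its affine hull. Given $f:C\times C\to\mathbb R$ and a convex lower semicontinuous function $\varphi:C\to\mathbb R$, the mixed equilibrium problem $MEP(f,\varphi,C)$ asks for $x\in C$ with

$$f(x,y)+\varphi(y)-\varphi(x)\ge0,\qquad\forall y\in C. \tag{1.1}$$

We use the following conditions, where $x,y,z$ range over $C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le\xi(y-x)$;
- (A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Here $\xi:E\to\mathbb R$ has *degree* $p>0$, that is, $\xi(tv)=t^p\xi(v)$ for $t>0$. Condition (A2) is called relaxed ξ-monotonicity. An operator $A:C\to E^*$ is *hemicontinuous* if it is weakly continuous on each segment. In that case

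$$f_A(x,y)=\langle y-x,Ax\rangle$$

satisfies (A1), (A3) and (A4), and (1.1) is a mixed variational inequality.

Homogeneity does not relate the values of ξ in different directions. This freedom admits problems that no upper semicontinuous ξ can describe.

**Example 1.1** Let $C$ be the closed unit disc, and let $a_k,b_k$ be the unit vectors with polar angles $1/(2k)$ and $1/(2k+1)$. Choose $c_k\uparrow1$ so that the nonempty caps $\{x\in C:\langle x,a_k\rangle>c_k\}$ are disjoint. For $N_k>0$, put

$$Ax=\sum_kN_k(\langle x,a_k\rangle-c_k)^+b_k,\qquad \xi(v)=\sum_kN_k\big(\langle v,a_k\rangle\langle v,b_k\rangle\big)^-.$$

A segment meets a cap only if one of its endpoints lies in it, so $A$ is hemicontinuous. The terms of ξ are nonzero on disjoint double sectors. Hence ξ is finite and of degree 2, and $f_A$ satisfies (A2).

Fix $x_k,y_k$ in the $k$th cap with $y_k-x_k$ in the $k$th sector, and choose $N_k$ so that $f_A(x_k,y_k)+f_A(y_k,x_k)=k$. Since $y_k-x_k\to0$, every ξ admissible for $f_A$ is unbounded above near $0$.

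The monotone case $\xi=0$ is classical; see Blum and Oettli [2]. In 2003, Fang and Huang [3] allowed a homogeneous, weakly semicontinuous error term in variational-like inequalities. In 2013, Wangkeeree and Preechasilp [1, Lemma 3.2] treated bifunctions satisfying (A1)–(A4) with $p>1$ and ξ weakly upper semicontinuous. Their lemma concerns a regularized problem, but its proof also applies to (1.1). Mahato and Nahak [4] replaced homogeneity by $\xi(tv)=o(t)$ and kept the semicontinuity. In these arguments it is needed to make the sets in the KKM lemma closed.

In another direction, Kato [5] proved that a hemicontinuous monotone operator on $\mathbb R^n$ is continuous. Young [6] and Kruse and Deely [7] derived joint continuity of scalar functions from separate continuity and monotonicity in all variables but one. Alizadeh, Hadjisavvas and Roohi [8] proved local boundedness when the error in monotonicity depends on the point but is uniform in the direction. László and Viorel [9] imposed hypotheses only on certain dense sets of points. None of these results covers an error term with arbitrary dependence on the direction.

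We ask how far the hypothesis on ξ in [1] can be weakened, and obtain the following answers.

1. For $1<p\le2$, conditions (A1)–(A4) alone guarantee a solution on $C$ exactly when $\dim C<\infty$. For $0<p\le1$, they do so exactly when $\dim C\le1$ (Theorem 4.3).
2. Let $C\subset\mathbb R^n$, $n\ge2$, have nonempty interior, and require relaxed monotonicity only along a set $D$ of directions. Existence holds for all bifunctions that satisfy (A1), (A3), (A4) and are Borel in the first variable exactly when these directions are dense (Theorem 5.2).
3. For the same sets $C$ and hemicontinuous operators defined on $\mathbb R^n$, the exact condition is that $D$ is not covered by a hyperplane together with a subspace of codimension two. The smallest such $D$ has $2n-2$ elements (Theorem 5.3 and Corollary 5.4).

Section 2 collects the tools. Section 3 proves finite-dimensional existence for every $p>1$. Section 4 contains the counterexamples and the classification. Section 5 applies the method to prescribed directions, and Section 6 concludes.

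## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm. A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior. The letter φ always denotes a real convex lower semicontinuous function on $C$, and

$$F(x,y)=f(x,y)+\varphi(y)-\varphi(x).$$

Each of (A1)–(A4) passes from $f$ to $F$.

**Definition 2.1** A bifunction $f$ is *relaxed monotone along* $D\subset E$ if, for each $d\in D$, there is $\omega_d:(0,\infty)\to[0,\infty]$ with $\omega_d(t)\to0$ as $t\downarrow0$ such that

$$f(x,x+td)+f(x+td,x)\le t\,\omega_d(t)$$

whenever $t>0$ and the left side is defined.

This property also passes to $F$, and it is unchanged when $D$ is replaced by $\mathbb RD$. If (A2) holds with degree $p>1$, we may take $D=E$ and $\omega_d(t)=|\xi(d)|t^{p-1}$. A smaller $D$ corresponds to allowing $\xi=+\infty$ in the other directions.

**Lemma 2.2** [10] *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Suppose $g:K\times K\to\mathbb R$ vanishes on the diagonal, is upper semicontinuous in the first variable and is convex in the second. Then some $x\in K$ satisfies $g(x,y)\ge0$ for all $y\in K$.*

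**Lemma 2.3** [11] *Every closed convex noncompact subset of a normed space has a Lipschitz self-mapping without fixed points.*

**Lemma 2.4** [12] *If $g:\mathbb R^n\to\mathbb R$, $n\ge2$, is separately continuous, then the projection of its discontinuity set onto any coordinate hyperplane is meager in that hyperplane.*

**Lemma 2.5** [13, Theorems 8.38 and 8.41]

(i) *A real Borel function on an open subset of $\mathbb R^n$ has a continuous restriction to some comeager subset.*

(ii) *If $M\subset\mathbb R^j\times\mathbb R$ is meager, then $\{t:(x,t)\in M\}$ is meager for all $x$ outside a meager set.*

**Lemma 2.6** *Let $g_k,g$ be real sublinear functions on a Euclidean space $V$, and let $W\subset V$ be dense.*

(i) *If each $w\in W$ is the limit of a sequence $w_k$ with $\limsup_kg_k(w_k)<\infty$, then the $g_k$ have a common Lipschitz constant.*

(ii) *If $\varepsilon\ge0$ and $\limsup_kg_k(w)\le g(w)+\varepsilon$ on $W$, then $\limsup_kg_k(v_k)\le g(v)+\varepsilon$ whenever $v_k\to v$.*

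*Proof* Choose finitely many points of $W$ whose convex hull contains the ball of radius 2. For large $k$, the convex hull of their approximants contains the unit ball. Thus the $g_k$ have a common upper bound on that ball, and sublinearity gives (i).

Under the hypothesis of (ii), part (i) shows that $\limsup_kg_k$ is Lipschitz and that $g_k(v_k)-g_k(v)\to0$. The assertion follows by density. □

## 3 Existence results in finite dimensions

In the lemmas of this section, $C\subset\mathbb R^n$ is a convex body with interior $U$. The bifunction $f$ satisfies (A1), (A3), (A4) and is relaxed monotone along $D=\mathbb RD$. For $x\in U$ and $v\in\mathbb R^n$, set

$$h(x,v)=\lim_{t\downarrow0}\frac{F(x,x+tv)}t.$$

By convexity, the limit exists and is finite, and

$$h(x,y-x)\le F(x,y),\qquad x\in U,\ y\in C. \tag{3.1}$$

**Lemma 3.1** *The function $h$ has the following properties:*

- (H1) *$h(x,\cdot)$ is sublinear;*
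- (H2) *$h(\cdot,v)$ is upper semicontinuous on the intersection of $U$ with any line;*
- (H3) *$h(x,d)+h(x+td,-d)\le\omega_d(t)$ for $d\in D$, $t>0$ and $x,x+td\in U$.*

*Proof* Property (H1) holds for directional derivatives of convex functions, and (H3) follows from (3.1). For (H2), let $x\in U$, $z\in C$ and $x_s=x+s(z-x)$. Fix $t>0$ with $y=x+tv\in C$. Since

$$tv=(y-x_s)+\frac s{1-s}(z-x_s),$$

we obtain from (H1) and (3.1) that

$$t\,h(x_s,v)\le F(x_s,y)+\frac s{1-s}F(x_s,z).$$

By (A3), $\limsup_{s\downarrow0}h(x_s,v)\le F(x,x+tv)/t$. Now let $t\downarrow0$. □

Since $-h(y,-d)\le h(y,d)$, property (H3) implies

$$h(x,d)\le h(x+td,d)+\omega_d(t). \tag{3.2}$$

Call $x\in U$ *regular* if $\limsup_kh(x_k,v_k)\le h(x,v)$ whenever $x_k\to x$ and $v_k\to v$. By Lemma 2.6(ii), it suffices that $h(\cdot,v)$ be upper semicontinuous at $x$ for a dense set of $v$.

The classical argument for monotone operators, as in [5], compares $x_k$ with a fixed point near $x$. The direction of comparison then varies with $k$, so (3.2) gives no control. We recover uniformity in the direction from Baire's theorem. The closed sets it requires come from an induction on the dimension.

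**Lemma 3.2** *Let $U\subset\mathbb R^n$ be open and convex, and let $h:U\times\mathbb R^n\to\mathbb R$ be any function satisfying (H1)–(H3) with $D=\mathbb R^n$. Then every point of $U$ is regular.*

*Proof* For $n=1$, use (H2). Let $n\ge2$ and assume the result in dimension $n-1$. Fix a linear hyperplane $V$ and $\varepsilon>0$.

Step 1. Let $B_m$ be the set of $v\in V$ such that

$$h(y,-v)+h(y+tv,v)\ge-\varepsilon\quad\text{whenever }0<t<1/m\text{ and }y,y+tv\in U.$$

By the induction hypothesis, $h$ is jointly upper semicontinuous on $(U\cap(y+V))\times V$ for every $y\in U$. Hence $B_m$ is closed. By (H1) and (3.2), the sets $B_m$ cover $V$. Baire's theorem shows that

$$W=\bigcup_m\operatorname{int}_VB_m$$

is dense in $V$.

Step 2. Let $v\in B_m$, $0<s<t<1/m$ and $y,y+tv\in U$. By (H3) and the definition of $B_m$,

$$h(y,v)\le\omega_v(s)-h(y+sv,-v)\le\omega_v(s)+h(y+tv,v)+\varepsilon.$$

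Letting $s\downarrow0$ gives

$$h(y,v)\le h(y+tv,v)+\varepsilon. \tag{3.3}$$

Step 3. Let $x_k\to x\in U$. Fix $b\notin V$ and write $x_k=x+u_k+s_kb$, where $u_k\in V$, $u_k\to0$ and $s_k\to0$. Take $w\in\operatorname{int}_VB_m$ and $t\in(0,1/m)$ with $x+tw\in U$. Put $w_k=w-u_k/t$. For large $k$, we have $w_k\in B_m$ and

$$x_k+tw_k=x+tw+s_kb\in U.$$

These points lie on one line. Therefore (3.3), (H2) and Lemma 2.6(ii) yield

$$\limsup_kh(x_k,w_k)\le h(x+tw,w)+\varepsilon. \tag{3.4}$$

Step 4. Such an estimate holds for every $w\in W$. By Lemma 2.6(i), the functions $h(x_k,\cdot)|_V$ have a common Lipschitz constant. We may thus replace $w_k$ by $w$ in (3.4). Letting $t\downarrow0$ and using (H2), we get

$$\limsup_kh(x_k,w)\le h(x,w)+\varepsilon,\qquad w\in W.$$

Lemma 2.6(ii) extends this to all of $V$. Since ε is arbitrary and every vector lies in some hyperplane, $x$ is regular. □

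**Lemma 3.3** *If $D$ is dense in $\mathbb R^n$ and every point of $U$ is regular, then $MEP(f,\varphi,C)$ has a solution.*

*Proof* Fix $c\in U$ and put $C_k=c+(1-1/k)(C-c)\subset U$. Each compact subset of $U$ lies in $C_k$ for all large $k$. By Lemma 2.2, there is $x_k\in C_k$ with

$$h(x_k,y-x_k)\ge0,\qquad\forall y\in C_k.$$

Passing to a subsequence, assume that $x_k\to x\in C$.

Let $y=x+d\in U$ with $d\in D$, and let $0<t<1$. Then $x+td\in U$, so $x_k+td\in C_k$ for large $k$. By (3.2),

$$0\le h(x_k,d)\le h(x_k+td,d)+\omega_d(t).$$

Regularity of $x+td$ and (3.1) now give

$$F(x+td,y)\ge(1-t)h(x+td,d)\ge-\omega_d(t).$$

By (A3), $F(x,y)\ge0$. Such points $y$ are dense in $U$, where $F(x,\cdot)$ is continuous. Hence $F(x,\cdot)\ge0$ on $U$. Finally, for $y\in C$ and $0<s<1$,

$$0\le F(x,(1-s)y+sc)\le(1-s)F(x,y)+sF(x,c).$$

Let $s\downarrow0$. □

**Theorem 3.4** *Let $C\subset E$ be nonempty, bounded, closed, convex and finite-dimensional. Suppose that $f$ satisfies (A1), (A3), (A4) and is relaxed monotone along $E$. Then $MEP(f,\varphi,C)$ has a solution. In particular, this holds under (A1)–(A4) for any $\xi:E\to\mathbb R$ of degree $p>1$.*

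*Proof* A singleton is trivial. Otherwise, identify the affine hull of $C$ with $\mathbb R^n$ and apply Lemmas 3.1–3.3. □

## 4 Counterexamples and characterization theorems

Our first construction uses the Genocchi–Peano function (see [14])

$$\theta(a,b)=\frac{2a^2b}{a^4+b^2},\qquad\theta(0,0)=0.$$

It is bounded and continuous on every line, while $\theta(s,s^2)=1$ for $s\ne0$.

**Lemma 4.1** *Let $C\subset\mathbb R^n$, $n\ge2$, be a convex body, and let $H,K$ be linear subspaces of codimensions one and two. There is a hemicontinuous $A:\mathbb R^n\to\mathbb R^n$, bounded on bounded sets, such that*

$$\langle x-y,Ax-Ay\rangle\ge0\quad\text{whenever }x-y\in H\cup K,$$

*and $MEP(f_A,0,C)$ has no solution.*

*Proof* Write $H=v^\perp$ with $|v|=1$. Choose a linear surjection $P:\mathbb R^n\to\mathbb R^2$ with kernel $K$ and $Pv=(\alpha,0)$, $\alpha\ge0$. Take $b_1,b_2$ with $Pb_1=(1,0)$ and $Pb_2=(0,1)$. Put

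$$\sigma(s)=\min\{1,s^+\},\qquad c(s)=\eta\big(\sigma(s)b_1+\sigma(s)^2b_2\big),$$

where $\eta>0$ is so small that $c$ is $\frac14$-Lipschitz. Let

$$Q=\operatorname{diag}\big((\alpha+\eta)^{-1},\eta^{-1}\big)P,\qquad G(y)=y+c(\langle y,v\rangle).$$

By the contraction principle, $G$ is bijective. Moreover, $G^{-1}-I$ is bounded and $\frac13$-Lipschitz. Define

$$Bx=G^{-1}x+\big(\theta(Qx)-\tfrac12\big)v.$$

Then $B$ is hemicontinuous and $M=\sup_x|Bx-x|$ is finite. If $x-y\in H\cup K$, the second term contributes nothing to $\langle x-y,Bx-By\rangle$. This quantity is therefore at least $\frac23|x-y|^2$.

If $Bx=0$, then $x=G(sv)$ for some $s$ satisfying

$$s+\theta(QG(sv))=\tfrac12.$$

For $s\le0$, the second coordinate of $QG(sv)$ is zero, so the left side equals $s$. For $0<s\le1$, we have $QG(sv)=(s,s^2)$, so it equals $s+1$. For $s>1$, the second coordinate is 1, so it is at least $s$. Thus $B$ has no zero.

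Fix $x_0\in\operatorname{int}C$ and $\lambda>0$ with $\lambda|x-x_0|>M$ on $\partial C$. Set $Ax=B(\lambda(x-x_0))$. An interior solution would be a zero of $A$. At a boundary point, $f_A(x,x_0)<0$. □

The second construction uses the usual passage from a mapping without fixed points to a variational inequality without solutions. We carry it out in a seminorm adapted to $C$, which need not be continuous on $E$.

**Lemma 4.2** *Let $x_m^*\in E^*$ and $\rho(v)=\sup_m|\langle v,x_m^*\rangle|\in[0,\infty]$. Suppose that $\rho\le1$ on $C-C$ and that $C-C$ contains a sequence $(z_j)$ with $\inf_{j\ne k}\rho(z_j-z_k)>0$. Then there are $M>0$ and a bounded hemicontinuous $A:C\to E^*$ such that*

$$|\langle x-y,Ax-Ay\rangle|\le M\rho(x-y)^2,\qquad x,y\in C, \tag{4.1}$$

*and $MEP(f_A,0,C)$ has no solution.*

*Proof* After a translation, assume $0\in C$. Put $Lx=(\langle x,x_m^*\rangle)_m$. The set $K=L(C)$ is a convex subset of the unit ball of $\ell_\infty$. Since $C$ is weakly compact, $K$ is compact for coordinatewise convergence, and hence norm closed. It is not norm compact, because $K-K$ contains a separated sequence.

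By Lemma 2.3, there is a Lipschitz mapping $S:K\to K$ without fixed points. Define

$$Ax=\sum_{m\ge1}w_m(Lx-SLx)_m\,x_m^*,\qquad w_m=\frac{2^{-m}}{1+\|x_m^*\|}.$$

Then $\|Ax\|\le2$. With $M=1+\operatorname{Lip}S$, we have both (4.1) and $\|Ax-Ay\|\le M\rho(x-y)$. The latter gives continuity on segments.

Given $x\in C$, choose $y\in C$ with $Ly=SLx$. Then

$$f_A(x,y)=-\sum_mw_m(Lx-SLx)_m^2<0.\qquad□$$

**Theorem 4.3** *Let $C$ be a nonempty bounded closed convex subset of a reflexive Banach space $E$, and let $0<p\le2$. The following are equivalent:*

(a) *$MEP(f,\varphi,C)$ is solvable for every φ and every $f$ satisfying (A1)–(A4) with some $\xi:E\to\mathbb R$ of degree $p$.*

(b) *$MEP(f_A,0,C)$ is solvable for every bounded hemicontinuous $A:C\to E^*$ such that (A2) holds with a Borel ξ of degree $p$ that is bounded on $C-C$.*

(c) *Either $p>1$ and $\dim C<\infty$, or $p\le1$ and $\dim C\le1$.*

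*Proof* Clearly (a) implies (b). Assume (c). If $p>1$, Theorem 3.4 gives (a). If $\dim C\le1$, then (A3) makes $F(\cdot,y)$ upper semicontinuous, and Lemma 2.2 gives (a). It remains to disprove (b) when (c) fails.

Case 1: $\dim C=\infty$. The set $W=C-C$ is symmetric, weakly compact and infinite-dimensional. Having chosen $z_1,\dots,z_{m-1}\in W$, take $x_m^*\in E^*$ that vanishes at these points but not on all of $W$. Normalize it and choose $z_m\in W$ so that

$$\max_{v\in W}|\langle v,x_m^*\rangle|=\langle z_m,x_m^*\rangle=1.$$

Then $\rho\le1$ on $W$ and $\rho(z_m-z_j)\ge1$ for $j<m$. Let $A$ and $M$ be given by Lemma 4.2. Put $\xi(v)=M\rho(v)^p$ if $\rho(v)<\infty$, and $\xi(v)=0$ otherwise. This function is Borel, has degree $p$ and is bounded on $W$. Since $\rho^2\le\rho^p$ on $W$, (4.1) gives (A2). Thus (b) fails.

Case 2: $p\le1$ and $\dim C\ge2$. Choose a bounded linear $L:E\to\mathbb R^2$ such that $L(C)$ is a convex body. Lemma 4.1 supplies a hemicontinuous $A_0$, bounded on $L(C)$, for which $MEP(f_{A_0},0,L(C))$ has no solution. Then $A=L^*A_0L$ gives an unsolvable problem on $C$. As $A$ and $C$ are bounded, (A2) holds with $\xi=M\|\cdot\|^p$ for large $M$. Again (b) fails. □

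The next proposition explains the restriction $p\le2$: statement (b) holds on every $C$ when $p>2$. Part (i) is the argument of [1], included for the corollary below. Part (ii) uses the subdivision familiar from paraconvexity [15].

**Proposition 4.4** *Let (A1)–(A4) hold with degree $p>1$. Then $MEP(f,\varphi,C)$ is solvable in each of the following cases:*

(i) *the restriction of ξ to $C-C$ is weakly upper semicontinuous;*

(ii) *$p>2$ and $\xi\le M<\infty$ on $C-C$.*

*Proof* For each nonempty finite $\alpha\subset C$, Theorem 3.4 gives a solution $x_\alpha$ on $\operatorname{co}\alpha$. Let $x$ be a weak cluster point of this net. For $y\in C$ and $0<t<1$, write $y_t=x+t(y-x)$.

(i) For $y\in\alpha$, we have $F(y,x_\alpha)\le\xi(y-x_\alpha)$. Hence $F(y,x)\le\xi(y-x)$ for all $y\in C$. Apply this at $y_t$ and use $0\le(1-t)F(y_t,x)+tF(y_t,y)$. We get $F(y_t,y)\ge-t^{p-1}|\xi(y-x)|$, and (A3) finishes the proof.

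(ii) Let $y\in\alpha$, $N\ge2$ and $z_j=x_\alpha+\frac jN(y-x_\alpha)$. Add (A2) over consecutive pairs, using $F(z_j,z_{j-1})+F(z_j,z_{j+1})\ge0$ and $F(x_\alpha,z_1)\ge0$. This gives

$$F\big(y,y+(x_\alpha-y)/N\big)\le MN^{1-p}.$$

By weak lower semicontinuity, the same holds with $x$ in place of $x_\alpha$, for every $y\in C$. Applying it at $y_t$ and using convexity, we find

$$\frac{F(y_t,y)}{1-t}\ge-\frac Nt\,F\Big(y_t,y_t-\frac tN(y-x)\Big)\ge-\frac{MN^{2-p}}t.$$

Let $N\to\infty$, and then use (A3). □

**Corollary 4.5** *Let $1<p\le2$. All problems on $C$ satisfying (A1)–(A4) with a norm upper semicontinuous ξ of degree $p$ are solvable if and only if $C$ is norm compact.*

*Proof* If $C$ is compact, the weak and norm topologies agree on $C-C$, and Proposition 4.4(i) applies. Otherwise, take a separated sequence in $C$. For each difference of two distinct terms, choose a norming functional and scale it to have norm $1/\operatorname{diam}C$. Lemma 4.2 gives a counterexample in which ξ is a multiple of $\|\cdot\|^p$. □

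**Remark 4.6** The resolvent $T_r(z)$ of [1] is the solution set of (1.1) after $\frac1r\langle y-x,Jx-Jz\rangle$ is added to $f$, where $J$ is the duality mapping of a smooth space. This term is monotone and satisfies (A1), (A3), (A4). Hence $T_r(z)\ne\emptyset$ whenever $\dim C<\infty$ and (A1)–(A4) hold with $p>1$.

In a Hilbert space, replacing $Ax$ by $Ax-(x-z)/r$ in the counterexamples of Theorem 4.3 makes $T_r(z)$ empty, and only adds a multiple of $\|\cdot\|^p$ to ξ. Thus the same classification holds there for resolvents.

## 5 Application to prescribed directions

Theorem 3.4 needs only that ξ be finite in every direction. We now determine how many directions may be discarded. Both positive results rest on the following lemma.

**Lemma 5.1** *Let $U\subset\mathbb R^n$ be open, let $G\subset U$, let $D_0\subset\mathbb R^n$ be countable, and let $1\le k\le n$. For $x\in U$, let $D_G(x)$ consist of those $d\in D_0$ for which $\{t:x+td\in G\}$ accumulates at $0$ from both sides. Assume that*

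(i) *$(U\setminus G)\cap P$ is meager in $P$ for every $k$-dimensional affine subspace $P$;*

(ii) *$x\in G$ whenever $D_G(x)\supset D_0\setminus K$ for some linear subspace $K$ with $\dim K<k$.*

*Then $G=U$.*

*Proof* Suppose that (i) holds in dimension $j+1\le k$. Let $P$ have dimension $j$ and direction space $K$. For $d\in D_0\setminus K$, apply Lemma 2.5(ii) in $P+\mathbb Rd$. It shows that $d\in D_G(x)$ for all $x\in U\cap P$ outside a meager subset of $P$. Since $D_0$ is countable, (ii) gives (i) in dimension $j$. In dimension zero, (i) says that $G=U$. □

**Theorem 5.2** *Let $C\subset\mathbb R^n$, $n\ge2$, be a convex body, and let $D\subset\mathbb R^n$. The following are equivalent:*

(a) *$\mathbb RD$ is dense in $\mathbb R^n$.*

(b) *$MEP(f,\varphi,C)$ is solvable for every φ and every $f$ that satisfies (A1), (A3), (A4), is Borel in the first variable and is relaxed monotone along $D$.*

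*Proof* Assume (a), and choose a countable dense $D_0\subset\mathbb RD$. For every proper subspace $K$, the set $D_0\setminus K$ is still dense. Let $U$ and $h$ be as in Section 3.

Step 1. We show that the regular points are comeager. On $U\times U$, the function $F$ is Borel in the first variable and continuous in the second, hence jointly Borel. Thus each $h(\cdot,d)$ is Borel. By Lemma 2.5(i), there is a comeager $X\subset U$ such that $h(\cdot,d)|_X$ is continuous for every $d\in D_0$.

Fix $x_0\in X$ and $\varepsilon>0$. By Lemma 2.6(ii) and compactness of the unit sphere, there is an open ball $U'\subset U$ about $x_0$ for which

$$G=\{x\in U':h(x,v)\le h(x_0,v)+\varepsilon|v|\ \text{ for all }v\}$$

contains $X\cap U'$. If $x\in U'$ and $d\in D_G(x)$, then (3.2) gives $h(x,d)\le h(x_0,d)+\varepsilon|d|$. Hence $x\in G$ whenever $D_G(x)$ is dense. Lemma 5.1 with $k=n$ yields $G=U'$. Since ε is arbitrary, $x_0$ is regular.

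Step 2. Now let $G$ be the set of regular points of $U$. If $d\in D_G(x)$, then (3.2) gives

$$\limsup_{x'\to x}h(x',d)\le h(x+td,d)+\omega_d(t)$$

for arbitrarily small $t>0$. By (H2), $h(\cdot,d)$ is upper semicontinuous at $x$. So $x$ is regular whenever $D_G(x)$ is dense. A second use of Lemma 5.1 gives $G=U$, and Lemma 3.3 proves (b).

Step 3. Assume that (a) fails. Write points as $(u,s)\in\mathbb R^{n-1}\times\mathbb R$. After a rotation, there is $\kappa\ge1$ such that $|\delta|\le\kappa|a|$ for all $(a,\delta)\in D$. After translating and dilating $C$, assume that

$$Z=\{(u,s):|u|\le2,\ |s|\le1\}\subset C.$$

Fix a unit vector $b\in\mathbb R^{n-1}$ and put $\eta=1/(4\kappa)$. For $x=(u,s)\ne0$, set

$$m=u-2s^2b,\qquad w=\frac m{\max\{s^2,|m|\}},\qquad Ax=\Big(w,\ -\eta+2\eta(1-|w|)\mathbf 1_{\{s>0\}}\Big).$$

Define

$$f(x,y)=\langle y-x,Ax\rangle\quad(x\ne0),\qquad f(0,(u,s))=|u|-\eta s,\qquad\varphi=2\operatorname{dist}(\cdot,Z).$$

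The operator $A$ is continuous away from $0$, and $|Ax|<2$. On each ray from $0$, we have $|w|=1$ at all nonzero points close enough to $0$. Consequently, $f$ satisfies (A1), (A3), (A4) and is Borel.

Step 4. We check relaxed monotonicity along a nonzero $d=(a,\delta)\in D$. Here $a\ne0$. Put $g(t)=\langle d,A(x+td)\rangle$. The equations $|m|^2=s^4$ and $|m|^2=0$ are nontrivial polynomial equations in $t$, so they have finitely many solutions.

Where $|m|>s^2$, let Π be the orthogonal projection of $\mathbb R^{n-1}$ onto $m^\perp$. Then

$$g'=\frac{\langle a,\Pi(a-4s\delta b)\rangle}{|m|}\ge\frac{|\Pi a|^2-4|s\delta||\Pi a|}{|m|}\ge-4\delta^2.$$

Where $0<|m|<s^2$, we have $|u|\le3s^2$ and $w=u/s^2-2b$. Hence $|w'-a/s^2|\le6|\delta|/|s|$. Since $2\eta|\delta|\le|a|/2$,

$$g'\ge\langle a,w'\rangle-\tfrac12|a||w'|\ge\frac{|a|^2}{2s^2}-\frac{9|a||\delta|}{|s|}\ge-41\delta^2.$$

The function $g$ is continuous unless the line passes through the origin. In that case, parametrize it as $td$. The only jump is upward, with $g(0\pm)=\pm|a|-\eta\delta$. Moreover, $f(0,td)$ equals $tg(0+)$ for $t>0$ and $tg(0-)$ for $t<0$. Integration therefore gives, in all cases,

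$$f(x,x+td)+f(x+td,x)\le41\delta^2t^2.$$

Step 5. For each $x=(u,s)\in C$, we exhibit $y\in Z$ with $F(x,y)<0$.

- If $x\notin Z$, take the nearest point of $Z$ and use $|Ax|<2$.
- If $x\in Z$ and $u\ne2s^2b$, take $y=(2s^2b,s)$. Then $F(x,y)=-\langle m,w\rangle$.
- If $x\in Z$, $u=2s^2b$ and $s\ne0$, take $y=(u,0)$. Then $F(x,y)=-\eta|s|$.
- If $x=0$, take $y=(0,1)$. Then $F(x,y)=-\eta$.

Thus (b) fails. □

The bifunction just constructed is affine in $y$ except at the single point $x=0$. For hemicontinuous operators on the whole space, finitely many directions can suffice.

**Theorem 5.3** *Let $C\subset\mathbb R^n$, $n\ge2$, be a convex body, and let $D\subset\mathbb R^n$. Let $\mathcal A_D$ be the class of hemicontinuous $A:\mathbb R^n\to\mathbb R^n$ for which $f_A$, considered on $\mathbb R^n\times\mathbb R^n$, is relaxed monotone along $D$. The following are equivalent:*

(a) *$D\not\subset H\cup K$ for all linear subspaces $H,K$ of codimensions one and two.*

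(b) *Every $A\in\mathcal A_D$ is continuous.*

(c) *$MEP(f_A,\varphi,C)$ is solvable for every $A\in\mathcal A_D$ and every φ.*

*Proof* Lemma 2.2 shows that (b) implies (c), and Lemma 4.1 shows that (c) implies (a).

Assume (a). A countable dense subset $D_0$ of $D$ also satisfies (a), since $H\cup K$ is closed. Let $G$ be the set of continuity points of $A\in\mathcal A_D$. We apply Lemma 5.1 with $U=\mathbb R^n$ and $k=n-1$.

The components of $A$ are separately continuous in every affine coordinate system. Thus Lemma 2.4 gives condition (i).

For condition (ii), let $d\in D_G(x)$ and $g=\langle d,A(\cdot)\rangle$. As in Young's argument [6], we bound $g$ from both sides:

$$g(x'-sd)-\omega_d(s)\le g(x')\le g(x'+td)+\omega_d(t),\qquad s,t>0.$$

Choose $s,t$ with $x-sd,\ x+td\in G$, and let $x'\to x$. Then let $s,t\downarrow0$ through such values. Hemicontinuity shows that $g$ is continuous at $x$.

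If $\dim K\le n-2$, then $D_0\setminus K$ spans $\mathbb R^n$ by (a). Hence $D_G(x)\supset D_0\setminus K$ implies $x\in G$. Lemma 5.1 now gives (b). □

**Corollary 5.4** *The least cardinality of a set $D$ satisfying the conditions of Theorem 5.3 is $2n-2$.*

*Proof* Any set of at most $2n-3$ vectors splits into sets of at most $n-1$ and $n-2$ vectors, so (a) fails. Conversely, take $2n-2$ vectors of which every $n$ are independent. A hyperplane contains at most $n-1$ of them, and a subspace of codimension two contains at most $n-2$. So (a) holds. □

**Remark 5.5** The operators in Lemma 4.1 are exactly monotone along $H\cup K$. The number $2n-2$ is therefore optimal even when no error term is allowed. Condition (a) resembles the complement property in phase retrieval [16], which excludes a union of two hyperplanes and requires $2n-1$ vectors.

## 6 Conclusion

For degrees $1<p\le2$, the semicontinuity hypothesis on ξ used in [1] can be removed from the existence theorem for (1.1) exactly on finite-dimensional sets. It can be weakened to norm upper semicontinuity exactly on compact sets. On convex bodies in $\mathbb R^n$, $n\ge2$, relaxed monotonicity is needed along a dense set of directions for Borel bifunctions, and along just $2n-2$ suitable directions for hemicontinuous operators on $\mathbb R^n$.

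We have not decided whether the Borel assumption in Theorem 5.2 can be removed. We also leave open existence on infinite-dimensional sets when $p>2$ and ξ is unbounded above on $C-C$.
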